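# A Fourth-Root Law for the Turnpike Property of Storage Problems with One-Sided Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

We study here-and-now control of a storage system with independent, identically distributed Gaussian inflows. A quadratic cost for the expected states and the controls is minimized under a terminal condition and the requirement that the whole trajectory stays in a set $F$ with probability at least $p_T$. The set $F\ne\mathbb R^n$ is one-sided: it is closed, convex, and at finite Hausdorff distance from a convex cone with interior points. Let $p_{\min}(T)$ be the probability attained by the optimal control when this requirement is dropped. We prove that, for feasible levels $p_T$, the optimal expected states approach a steady state during all but a vanishing fraction of the horizon if and only if $p_T^4/p_{\min}(T)\to0$. The exponent 4 does not depend on the dimension, the cone or the covariance. For levels between a large multiple of $p_{\min}(T)$ and a small constant, we determine the optimal value up to constant factors. We also show that, away from the ends of the horizon, the averaged distance to the desired state decays like $t^{-3/2}$. If in addition $p_T\to0$, the normalized deviation converges weakly to a profile given by the second derivative of the mean of a Brownian meander.

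*Keywords:* Probabilistic constraints, chance constraints, here-and-now decision, turnpike phenomenon, reservoir management, random walks in cones.

*2020 Mathematics Subject Classification:* 90C15, 90C25, 93E20, 60G50.

## 1. Introduction

An optimal control problem has the turnpike property if its solutions spend most of a long time horizon near a fixed state. For deterministic problems with coercive costs the approach is typically exponential, see [2] and the survey [15]. Slower rates occur for weakly controlled hyperbolic systems [9]. Turnpike theorems for stochastic systems whose controls react to the noise are given in [12, 14], and risk-averse costs are considered in [13].

In reservoir management, a schedule often has to be fixed before the inflows are known. Safety is then expressed by a joint probabilistic constraint [11, 18]: with probability at least $p_T$, the state has to lie in a set $F$ at all times $1,\dots,T$.

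Gugat, Heitsch and Henrion [8] began the turnpike theory of such problems. They prove an exponential estimate when the constraint is inactive. For the active case they use the levels $p_T=\zeta^Tp_{\max}(T)$, where $\zeta\in(0,1)$ and $p_{\max}(T)$ is the largest feasible level. Under a priori hypotheses on the optimal states, they bound the summed squared distance to the solution of an auxiliary problem with free end points. That solution depends on $T$ and need not be a steady state. Their model admits any closed convex $F$, but their analysis of the active case uses that $F$ is bounded [8, Lemma 3.3].

A reservoir that only has to respect a minimum level leads to an unbounded set. Then nothing forces $p_T$ to tend to zero, because every sufficiently small level is feasible for all horizons. This raises a question that, to our knowledge, has not been considered: *how much reliability can be demanded before the turnpike is lost?*

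We answer it for the storage dynamics of [8] in any dimension, with independent, identically distributed Gaussian inflows and a one-sided set $F$ in the sense of (2) below. Let $p_{\min}(T)$ be the level at which the constraint becomes active, a quantity that appears in the numerical experiments of [8]. For feasible levels, the turnpike property holds if and only if

$$p_T=o\big(p_{\min}(T)^{1/4}\big).$$

Here $p_{\min}(T)$ has the order $T^{-\kappa/2}$, where $\kappa$ depends on $F$ and on the covariance. For a single reservoir the critical level is $T^{-1/8}$. For levels that are small but sufficiently above $p_{\min}(T)$, we also find the order of the optimal value and the sharp turnpike rate. If these levels tend to zero, we find the limiting shape of the deviation.

The following heuristic explains the exponent. Put $N=Tp_T^{2/\kappa}$. The level $p_T$ is reached by holding a reserve of size $\sqrt N$ during the first $N$ periods. This costs about $N^2$, which is also the price of one unit of log-probability. An extra reserve $h$ during the rest of the horizon costs $Th^2$ and raises the log-probability by about $h/\sqrt T$. The best $h$ therefore has the order $N^2T^{-3/2}$, which is the order of $(p_T^4/p_{\min}(T))^{1/\kappa}$.

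The difficulty is that the optimal trajectory acts as a vector-valued moving boundary for a random walk, and no monotonicity or regularity of this boundary is known in advance. We take the asymptotics for a fixed cone from Denisov and Wachtel [4, 5] and handle the motion by Prékopa's theorem. The weight $t^{-3/2}$ is familiar from integral tests for prescribed one-dimensional boundaries [3, 16]. A related optimization over boundaries, for Brownian motion at a fixed confidence level, is studied in [10].

Section 2 contains the model and the facts about random walks that we need. Section 3 proves the turnpike results, Theorems 3.6, 3.7 and 3.9. Section 4 works out the case of a single reservoir, and Section 5 names some open points.

## 2. Optimal control of a storage system with a one-sided feasible set

We use the model of [8] with the identity as system matrix. Given $l_0\in\mathbb R^n$ and deterministic controls $x_t\in\mathbb R^n$, the states are

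$$l_t=l_{t-1}+Bx_t+\xi_t. \tag{1}$$

The matrix $B$ is invertible, and the $\xi_t\sim\mathcal N(E,\Sigma)$ are independent, with $\Sigma$ positive definite. Let $F\neq\mathbb R^n$ be closed and convex, and assume throughout that

$$\text{the recession cone of $F$ has interior points, and a translate of it contains $F$.} \tag{2}$$

The second part of (2) follows from the first if $F$ is a polyhedron.

Let $l^{(\delta)}\in F$ be the desired state, let $Bx^{(\delta)}=-E$, and let $\gamma>0$. With the Euclidean norm $|\cdot|$, put

$$J_T=\sum_{t=0}^T|\mathbb El_t-l^{(\delta)}|^2+\gamma\sum_{t=1}^T|Bx_t-Bx^{(\delta)}|^2 .$$

For $p\in(0,1)$ we consider

$$\mathbf P(T,p):\qquad \min_x J_T\quad\text{subject to}\quad \mathbb El_T=l^{(\delta)},\quad \mathbb P(l_t\in F,\ 1\le t\le T)\ge p .$$

Positive constants $c,C$ may change from line to line. They depend on the data above, including $l_0$, but never on $T$, $p$ or time indices. We write $a\asymp b$ if $cb\le a\le Cb$.

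We normalize the problem by setting

$$y_t=\Sigma^{-1/2}(\mathbb El_t-l^{(\delta)}),\qquad Z_t=\Sigma^{-1/2}\sum_{s=1}^t(\xi_s-E),\qquad G=\Sigma^{-1/2}(F-l^{(\delta)}).$$

Then $Z$ is a standard Gaussian random walk. We denote the density of $Z_t$ by $f_t$. The vector $y_0$ is fixed. The controls that satisfy the terminal condition correspond bijectively to the vectors $y=(y_1,\dots,y_T)$ with $y_T=0$, which we call *plans*. With $|z|_\Sigma^2=z^\top\Sigma z$ we have

$$J_T(y)=\sum_{t=0}^T|y_t|_\Sigma^2+\gamma\sum_{t=1}^T|y_t-y_{t-1}|_\Sigma^2 .$$

The probabilistic constraint reads $\varphi_T(y)\ge p$, where for any $y\in\mathbb R^{nT}$

$$S_T(y)=\{y_t+Z_t\in G,\ 1\le t\le T\},\qquad \varphi_T(y)=\mathbb P(S_T(y)).$$

Let $K$ be the recession cone of $G$. By (2) and $0\in G$, we can fix $v\in K$ such that

$$K\subseteq G\subseteq K-v,\qquad v+z\in K\quad\text{whenever }|z|\le1. \tag{3}$$

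On the dual cone $K^*=\{g:\langle g,z\rangle\ge0\text{ for all }z\in K\}$ this gives

$$|g|\le\langle g,v\rangle\qquad(g\in K^*). \tag{4}$$

The boundary of a convex set $D$ has surface measure at most $Cr^{n-1}$ in any ball of radius $r$. This yields the first of the following bounds. The second follows by the coarea formula, since inner and outer parallel sets of $D$ are convex:

$$\int_{\partial D}e^{-|z|/\sqrt t}\,d\mathcal H^{n-1}(z)\le Ct^{(n-1)/2},\qquad \mathbb P\big(\operatorname{dist}(Z_t,\partial D)\le r\sqrt t\big)\le Cr. \tag{5}$$

For given $y$, let $\alpha_t$ be the density of the measure $\mathbb P(Z_t\in\cdot\,,\,S_{t-1}(y))$, and let

$$\beta_t(z)=\mathbb P(z+y_{t+s}+Z_s\in G,\ 1\le s\le T-t).$$

We write $\nabla_t$ for the gradient with respect to $y_t$. Half-spaces are always closed and have the origin on their boundary. The next lemma collects standard facts. For gradient formulas of this kind see [17].

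**Lemma 2.1.** *The function $\varphi_T$ is positive, smooth and log-concave, and $\nabla_t\varphi_T\in K^*$. For $w\in\mathbb R^{nT}$ and $w_0=0$,*

$$\varphi_T(y+w)=\mathbb E\Big[\exp\sum_{t=1}^T\Big(\langle w_t-w_{t-1},Z_t-Z_{t-1}\rangle-\tfrac12|w_t-w_{t-1}|^2\Big);\,S_T(y)\Big]. \tag{6}$$

*If $y_t=0$, then*

$$|\nabla_t\varphi_T(y)|\le\int_{\partial G}\alpha_t\beta_t\,d\mathcal H^{n-1}. \tag{7}$$

*For each $z\in\partial G$ there is a half-space $H$ such that*

$$\alpha_t(z)\le\mathbb E[\alpha_{t-k}(z+Z_k);\ y_{t-s}+Z_s\in H,\ 1\le s\le k]\qquad(0\le k<t), \tag{8}$$

$$\beta_t(z)\le\mathbb E[\beta_{t+k}(z+Z_k);\ y_{t+s}+Z_s\in H,\ 1\le s\le k]\qquad(0\le k\le T-t). \tag{9}$$

**Proof.** Formula (6) is the change of mean for Gaussian increments, and it implies smoothness. Positivity holds because $G$ has interior points. Log-concavity is Prékopa's theorem [11, Theorem 10.2.1]. Since $G+K=G$, the gradients lie in $K^*$.

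By the Markov property, $\varphi_T(y)=\int_G(\alpha_t\beta_t)(z-y_t)\,dz$. The product $\alpha_t\beta_t$ does not depend on $y_t$. It is smooth, and it decays rapidly together with its gradient. Hence the divergence theorem gives (7).

The Markov property and the symmetry of the increments give (8) and (9) as equalities with $G-z$ in place of $H$. It remains to choose a supporting half-space $H\supseteq G-z$. □

Thus $\mathbf P(T,p)$ has a strongly convex objective and a closed convex feasible set. It has a unique solution whenever it is feasible.

Let $u$ be the positive harmonic function on $\operatorname{int}K$ that vanishes on $\partial K$. It is unique up to a factor and homogeneous of some degree $\kappa>0$. Put

$$q_T(z)=\mathbb P(z+Z_t\in K,\ 1\le t\le T),\qquad \Omega_T=\{Z_t\in K,\ 1\le t\le T\},\qquad q_T=\mathbb P(\Omega_T).$$

We use the following result [5, Theorem 1 and Corollary 2], which requires no smoothness of the convex cone.

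*For $z\in\operatorname{int}K$, the sequence $T^{\kappa/2}q_T(z)$ has a positive finite limit. Conditioned on the event that defines $q_T(z)$, the vector $(z+Z_T)/\sqrt T$ converges in law to the distribution $\pi_1$ on $K$ with density proportional to $u(\cdot)e^{-|\cdot|^2/2}$.*

**Lemma 2.2.** *For $T\ge0$, $b>0$ and $z\in\mathbb R^n$,*

$$q_T\asymp(1+T)^{-\kappa/2},\qquad \mathbb E\big[e^{b|Z_T|/\sqrt{T+1}};\Omega_T\big]\le C_b\,q_T, \tag{10}$$

$$q_T(z)\le C(1+|z|)^\kappa(1+T)^{-\kappa/2}. \tag{11}$$

*For each integer $j$ with $1\le j\le T/2$ there is a plan $w^j$ with*

$$J_T(w^j)\le Cj^2,\qquad \varphi_T(w^j)\ge c\,(j/T)^{\kappa/2}. \tag{12}$$

**Proof.** Let $T\ge1$. The event $\Omega_T$ is contained in $\{v+Z_t\in K,\ t\le T\}$, and it contains

$$\{Z_1\in K+v\}\cap\{v+Z_t-Z_1\in K,\ 2\le t\le T\}.$$

The quoted result with $z=v$ therefore gives the order of $q_T$, the tightness of $Z_T/\sqrt T$ given $\Omega_T$, and the bound $\mathbb P(\Omega_T,\,Z_T\in K+\sqrt Tv)\ge cq_T$.

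Apply Lemma 2.1 with $G=K$ and $w_t=t\theta$. It shows that $\theta\mapsto\ln\mathbb E[e^{\langle\theta,Z_T\rangle}|\Omega_T]-T|\theta|^2/2$ is concave. With $m=\mathbb E[Z_T|\Omega_T]$, the tangent at zero gives

$$\mathbb E[e^{\langle\theta,Z_T-m\rangle}|\Omega_T]\le e^{T|\theta|^2/2}.$$

Tightness now forces $|m|\le C\sqrt T$. Since $e^{|z|}\le\sum_{i,\pm}e^{\pm\sqrt n z_i}$, we obtain (10).

For $j=\lfloor|z|^2\rfloor+1$ we have $K+\sqrt jv\subseteq K+z$ by (3). Hence $q_{j+T}\ge cq_j\,q_T(z)$, which gives (11).

For (12), write $q_T=\mathbb E[q_{T-j}(Z_j);\Omega_j]$. By (10) and (11), the event $|Z_j|>R_0\sqrt j$ contributes at most $q_T/2$ if $R_0$ is a large constant. On its complement $q_{T-j}(Z_j)\le q_{T-j}(R_0\sqrt jv)$. Therefore

$$q_{T-j}(R_0\sqrt jv)\ge q_T/(2q_j)\ge c(j/T)^{\kappa/2}.$$

By Kolmogorov's inequality there is a constant $R$ such that

$$\mathbb P\Big(\max_{t\le j}|Z_t|\le R\sqrt j,\ Z_j\in K+R_0\sqrt jv\Big)\ge c.$$

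The plan with $w_t^j=R\sqrt jv$ for $1\le t\le j$ and $w^j_t=0$ for $t>j$ satisfies (12). □

These two lemmas, and Lemma 3.1 below, apply in particular when $G=K$ is a half-space. In that case $\kappa=1$, and by rotation invariance the constants are the same for all half-spaces.

## 3. Turnpike properties under one-sided probabilistic constraints

We first bound the probability that an arbitrary plan can achieve. This determines the order of the optimal value and of the Lagrange multiplier. The optimality conditions then give turnpike estimates, first in the mean and then pointwise, from which the fourth-root law follows. Finally we identify the shape of the deviation.

### 3.1. An upper bound for the probability function

For an integer $N\ge1$ put $[y]_N=\sum_{t=1}^T|y_t|(N+t)^{-3/2}$. With $\|y\|^2=\sum_{t=1}^T|y_t|^2$, we have

$$[y]_N\le\|y\|/N,\qquad [(z,\dots,z)]_N\le2|z|/\sqrt N. \tag{13}$$

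**Lemma 3.1.** *For all integers $N\ge1$, $T\ge0$ and all $y\in\mathbb R^{nT}$, $\theta\in\mathbb R^n$, $b>0$,*

$$\mathbb E\big[e^{\langle\theta,Z_T\rangle};S_T(y)\big]\le C\Big(\frac N{N+T}\Big)^{\kappa/2}\exp\Big(C[y]_N+\tfrac T2|\theta|^2+C\sqrt T|\theta|\Big), \tag{14}$$

$$\mathbb E\big[e^{b|Z_T|/\sqrt{T+1}};S_T(y)\big]\le C_b\Big(\frac N{N+T}\Big)^{\kappa/2}e^{C[y]_N}. \tag{15}$$

**Proof.** The case $T=0$ is trivial. Suppose first that $G=K$. We estimate the gradient of $\varphi_T$ at $y=0$.

Let $k=\lfloor(t-1)/3\rfloor$. By (10), for all $z$,

$$\alpha_{t-k}(z)\le\mathbb E[f_{t-2k}(z-Z_k);\Omega_k]\le Ct^{-(n+\kappa)/2}e^{-|z|/\sqrt t}.$$

For $z\in\partial K$, inequality (8) and the half-space case of (10) then give

$$\alpha_t(z)\le Ct^{-(n+\kappa+1)/2}e^{-|z|/\sqrt t}.$$

If $t\le T/3$, we use (9) with $k=t$, together with (11) and (10), and obtain

$$\beta_t(z)\le Ct^{-1/2}(t/T)^{\kappa/2}(1+|z|/\sqrt t)^\kappa .$$

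If $t>T/3$, we use (9) with $k=T-t$ and obtain $\beta_t(z)\le C(T-t+1)^{-1/2}$. In both cases, (7) and (5) yield

$$|\nabla_t\ln\varphi_T(0)|\le Ct^{-3/2}\Big(\frac T{T-t+1}\Big)^{1/2}. \tag{16}$$

To remove the last factor we vary the horizon. For each integer $T'\in[T/2,T]$, concavity and (16) give

$$\ln\varphi_T(y)\le\ln\varphi_{T'}(y_1,\dots,y_{T'})\le\ln q_{T'}+C\sum_{t\le T'}\frac{|y_t|}{t^{3/2}}\Big(\frac T{T'-t+1}\Big)^{1/2}.$$

Averaging over $T'$ shows that $\varphi_T(y)\le CT^{-\kappa/2}\exp(C\sum_t|y_t|t^{-3/2})$.

Now put $N$ zeros in front of $y$. Since $K+K=K$, we have $q_N\varphi_T(y)\le\varphi_{N+T}(0,\dots,0,y)$. This proves (14) for $\theta=0$ and $G=K$. For general $G$, replace $y_t$ by $y_t+v$ and use (3) and (13).

For general $\theta$, apply (6) with $w_t=t\theta$ and note that $[w]_N\le2\sqrt T|\theta|$. Finally, (15) follows from (14) as in the proof of (10). □

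### 3.2. The optimal value and the multiplier

Write $\Delta y_t=y_{t+1}-2y_t+y_{t-1}$, and let $\rho\in(0,1)$ solve $\gamma(\rho+\rho^{-1}-2)=1$. The plan $y^\circ$ that minimizes $J_T$ without the probabilistic constraint satisfies $y_t^\circ=\gamma\Delta y^\circ_t$ for $1\le t<T$. The discrete maximum principle gives $|y_t^\circ|\le\rho^t|y_0|$, which is a case of [8, Theorem 3.1]. We define

$$p_{\min}(T)=\varphi_T(y^\circ).$$

By (3), $p_{\min}(T)\ge\mathbb P(Z_1\in K+|y_0|v)\,q_{T-1}$. Together with (14), this shows that $p_{\min}(T)\asymp T^{-\kappa/2}$.

For $p\le p_{\min}(T)$ the solution of $\mathbf P(T,p)$ is $y^\circ$. For $p\ge p_{\min}(T)$ we put

$$N=\lceil Tp^{2/\kappa}\rceil,\qquad\text{so that}\qquad p\asymp(N/T)^{\kappa/2},\quad N\asymp\big(p/p_{\min}(T)\big)^{2/\kappa}. \tag{17}$$

Apply (14) with $\theta=0$ and with $\lfloor\|y\|\rfloor+1$ in place of $N$. By (13) we obtain, for every $p$,

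$$\varphi_T(y)\ge p\quad\Longrightarrow\quad\|y\|+1\ge c\,Tp^{2/\kappa}. \tag{18}$$

**Lemma 3.2.** *There are constants $p_0>0$ and $N_0$ with the following property. If $p_{\min}(T)\le p\le p_0$, then $\mathbf P(T,p)$ is feasible. Its solution $y$ satisfies $\varphi_T(y)=p$ and minimizes $J_T-\mu\ln\varphi_T$ over all plans, for some $\mu\ge0$. Moreover,*

$$J_T(y)+\mu\le CN^2 .$$

*If $N\ge N_0$, then $\|y\|^2\asymp J_T(y)\asymp\mu\asymp N^2$.*

**Proof.** Let $j$ be a large fixed multiple of $N$. If $p_0$ is small, then $j\le T/2$, and (12) gives $\varphi_T(w^j)\ge2p$. Thus $w^j$ is a Slater point and a multiplier $\mu$ exists. If $\varphi_T(y)>p$, then $y=y^\circ$, which contradicts $p\ge p_{\min}(T)$. Comparing $y$ with $w^j$ gives

$$J_T(y)+\mu\ln2\le J_T(w^j)\le CN^2.$$

For large $N$, (18) gives $J_T(y)\ge c\|y\|^2\ge cN^2$. Now take $j=\lceil c'N\rceil$, with $c'$ so small and $N_0$ so large that $J_T(w^j)\le J_T(y)/2$. Then

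$$\tfrac12J_T(y)\le J_T(y)-J_T(w^j)\le\mu\ln\big(p/\varphi_T(w^j)\big)\le C\mu. \qquad\square$$

In the notation of [8], $\mu=(1-\lambda)/\lambda$, where $\lambda$ is the weight in the equivalent penalized problem.

Until the end of Section 3.3 we assume $p_{\min}(T)\le p\le p_0$. We let $y$ be the optimal plan and write $S=S_T(y)$. Although $S$ may be a rare event, conditioning on it distorts the walk only moderately on each time window of the form $[t,4t]$.

**Lemma 3.3.** *For $y$, and for every plan obtained from $y$ by replacing some entries by zero, we have for $1\le t\le T$*

$$\alpha_t(z)\le C\Big(\frac N{N+t}\Big)^{\kappa/2}f_t(z)\,e^{C|z|/\sqrt t},\qquad \beta_t(z)\le C\Big(\frac{N+t}T\Big)^{\kappa/2}e^{C|z|/\sqrt t}. \tag{19}$$

*If an event $\mathcal A$ is determined by $Z_t,\dots,Z_{t'}$, where $t\le t'\le\min\{4t,T\}$, then*

$$\mathbb P(\mathcal A\,|\,S)\le C\,\mathbb P(\mathcal A)^{1/2}. \tag{20}$$

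*Moreover, $\mathbb E[|Z_t|^2\,|\,S]\le Ct$.*

**Proof.** All the plans in question satisfy $[\,\cdot\,]_N\le C$, by (13) and Lemma 3.2. We write the argument for $y$.

With $j=\lfloor t/2\rfloor$ we have $\alpha_t(z)\le\mathbb E[f_{t-j}(z-Z_j);S_j(y)]$. For every $\theta$,

$$f_{t-j}(z-Z_j)\le Ct^{-n/2}\exp\big(-\langle\theta,z-Z_j\rangle+\tfrac{t-j}2|\theta|^2\big).$$

Choosing $\theta=z/t$ and applying (14) with horizon $j$ gives the bound for $\alpha_t$.

For $\beta_t$, apply (14) to $(z+y_{t+s})_{s\le T-t}$, with $\theta=0$ and with $N+t$ in place of $N$. The weighted norm of this sequence is at most $2|z|/\sqrt t+[y]_N$.

Dropping the constraints at the times $t,\dots,t'$, we obtain for every nonnegative function $X$ of $Z_t,\dots,Z_{t'}$

$$\mathbb E[X;S]\le\mathbb E\Big[X\,\frac{\alpha_t}{f_t}(Z_t)\,\beta_{t'}(Z_{t'})\Big]\le Cp\,\mathbb E\big[Xe^{C(|Z_t|+|Z_{t'}|)/\sqrt t}\big]\le Cp\,(\mathbb EX^2)^{1/2}.$$

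The choices $X=1_{\mathcal A}$ and $X=|Z_t|^2$ finish the proof. □

### 3.3. A polynomial turnpike estimate

Let $g_t=\nabla_t\ln\varphi_T(y)\in K^*$ and $m_t=\mathbb E[Z_t|S]$. Differentiating (6) in the directions $w_s=\theta1_{s\ge t}$ gives

$$m_t-m_{t-1}=\sum_{s=t}^Tg_s.$$

The optimality conditions therefore read

$$2\Sigma(y_t-\gamma\Delta y_t)=\mu g_t=-\mu\Delta m_t\qquad(1\le t<T). \tag{21}$$

Let $\Gamma$ be the inverse of $1-\gamma\Delta$ with zero boundary values. By the maximum principle, $0\le\Gamma_{ts}\le\rho^{|t-s|}$ and $\Gamma_{tt}\ge(1+2\gamma)^{-1}$. Solving (21) gives

$$y_t=y_t^\circ+\frac\mu2\Sigma^{-1}\sum_{s=1}^{T-1}\Gamma_{ts}g_s. \tag{22}$$

**Lemma 3.4.** *For $1\le t\le T$,*

$$\sum_{s=t}^T|y_s|\le CN^2t^{-1/2}. \tag{23}$$

*After enlarging $N_0$, there is an integer constant $\Lambda\ge2$ such that for $N\ge N_0$ and $N\le t<T/\Lambda$,*

$$\sum_{t<s\le\Lambda t}|y_s|\ge cN^2t^{-1/2}. \tag{24}$$

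**Proof.** Put $a_t=\langle m_t,v\rangle$ and $d_t=a_t-a_{t-1}=\sum_{s\ge t}\langle g_s,v\rangle$. The sequence $(d_t)$ is nonnegative and nonincreasing. We have $a_0=0$, and $a_t\le C\sqrt t$ by Lemma 3.3. With (4) this gives

$$\sum_{s\ge t}|g_s|\le d_t\le a_t/t\le Ct^{-1/2}. \tag{25}$$

By (22),

$$\sum_{s\ge t}|y_s|\le C\rho^t+C\mu\Big(\sum_{s\ge t/2}|g_s|+\rho^{t/2}\sum_{s\ge1}|g_s|\Big),$$

and (23) follows.

Next we show that $a_\tau\ge c\sqrt\tau$ if $\tau\le T$ and $\tau/N$ exceeds a large constant. Choose $s\in[\tau/2,\tau]$ with $|y_s|\le CN/\sqrt\tau$, and a unit vector $\nu\in K^*$. On $S$, the variable $X=\langle\nu,Z_s+y_s+v\rangle$ is nonnegative by (3). By (20),

$$\mathbb P(0\le X\le r\sqrt\tau\,|\,S)\le C\sqrt r\le\tfrac12$$

for a small constant $r$. Hence $\mathbb E[X|S]\ge r\sqrt\tau/2$. Since $m_s\in K^*$, inequality (4) gives

$$a_\tau\ge a_s\ge|m_s|\ge r\sqrt\tau/2-CN/\sqrt\tau-|v|\ge c\sqrt\tau .$$

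For a large integer $\Lambda_1$ and $N\le t\le T/\Lambda_1$, it follows that

$$d_{t+1}\ge\frac{a_{\Lambda_1t}-a_t}{\Lambda_1t}\ge ct^{-1/2}.$$

By (25) we can choose $\Lambda\ge\Lambda_1$ so that $d_{\Lambda t+1}\le d_{t+1}/2$ whenever $\Lambda t<T$. Thus $\sum_{t<s\le\Lambda t}\langle g_s,v\rangle\ge ct^{-1/2}$. Finally, (22) gives $\langle\Sigma(y_s-y^\circ_s),v\rangle\ge c\mu\langle g_s,v\rangle$. So the sum in (24) is at least $c\mu t^{-1/2}-C\rho^t$, and $\mu\ge cN^2$ completes the proof. □

These estimates leave open whether the deviation is concentrated in a few spikes. To exclude this, we compare $y$ with plans that vanish on a time window and then shrink the window dyadically. The iteration is modelled on Campanato's method in elliptic regularity theory.

**Lemma 3.5.** *Let $\varepsilon\in(0,1/2)$. For $1\le t\le(1-\varepsilon)T$ and $h=N^2t^{-3/2}$,*

$$|y_t|\le C_\varepsilon(h+h^2). \tag{26}$$

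*Moreover,*

$$\frac1T\sum_{\varepsilon T\le t\le(1-\varepsilon)T}|y_t|^2\le C_\varepsilon\big(N^2T^{-3/2}\big)^2. \tag{27}$$

**Proof.** Constants may depend on $\varepsilon$. In Step 1 we fix a small $\eta\le\varepsilon/64$ and then a large $C_1\ge1/\eta$. If $t<C_1N$, then $|y_t|\le CN\le Ch^2$. So let $t\ge C_1N$.

Put $k=\lfloor\varepsilon t/8\rfloor$, so that $3t/4\le t-2k$ and $t+2k<T$. Let $L$ be an integer with $1\le L\le\eta t$. Then $4L\le k$. Define

$$\Theta_L=\sum_{L<|s-t|\le2k}\frac{|y_s|}{|s-t|^{3/2}}.$$

Take integers $i\in(t-2L,t-L]$ and $j\in[t+L,t+2L)$. Let $\tilde y$ be the plan that vanishes on $[i,j]$ and equals $y$ elsewhere.

*Step 1: $\varphi_T(\tilde y)\ge p/2$.* If $C_1$ is large in terms of $\eta$, there is a time $t_1$ with $|t_1-t|\le2\eta t$ and $|y_{t_1}|\le CN/\sqrt{\eta t}\le\sqrt{\eta t}$.

On $S\setminus S_T(\tilde y)$ we have $\operatorname{dist}(Z_{t_1},G)\le\sqrt{\eta t}$, while $Z_r\notin G$ for some $r\in[i,j]$. Hence

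$$\operatorname{dist}(Z_{t_1},\partial G)\le\sqrt{\eta t}+\max_{|r-t|\le2\eta t}|Z_r-Z_{t_1}|.$$

By Kolmogorov's inequality, the maximum exceeds $\eta^{1/4}\sqrt t$ with probability at most $C\sqrt\eta$. By (5), the displayed event therefore has probability at most $C\eta^{1/4}$, with $C$ independent of $\eta$. For small $\eta$, (20) gives $\mathbb P(S\setminus S_T(\tilde y))\le p/2$.

*Step 2: for $r\in[i,j]$,*

$$|\nabla_r\ln\varphi_T(\tilde y)|\le\frac{C\,t^{-3/2}\,L\,e^{C\Theta_L}}{\sqrt{(r-i+1)(j-r+1)}}. \tag{28}$$

We apply (8), (9) and (19) to $\tilde y$. The Gaussian factor in (19) absorbs any fixed exponential factor. Hence, for $z\in\partial G$,

$$\alpha_r(z)\beta_r(z)\le Cp\,t^{-n/2}e^{-|z|/\sqrt t}\,U_-U_+,$$

where, with the supremum taken over all half-spaces,

$$U_\pm=\sup_H\mathbb E\big[e^{C|Z_k|/\sqrt t};\ \tilde y_{r\pm s}+Z_s\in H,\ 1\le s\le k\big].$$

In $U_+$, the first $d=j-r<4L$ shifts vanish. Condition on the first $d$ steps. The remaining $k-d$ steps have the shifts $Z_d+y_{j+s}$, and by (13) the norm $[\,\cdot\,]_L$ of this sequence is at most $C|Z_d|/\sqrt{d+1}+C\Theta_L$. Also $L+k-d\ge k/4$.

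We apply (15) for $H$ to these remaining steps, with $L$ in place of $N$. Then we apply (10) for $H$ to the first $d$ steps. This gives

$$U_+\le C(L/t)^{1/2}(j-r+1)^{-1/2}e^{C\Theta_L}.$$

The same bound holds for $U_-$ with $r-i$ in place of $j-r$. Now (7), (5) and Step 1 give (28).

*Step 3: an inequality between consecutive scales.* The gradient of a concave function is monotone, so

$$\sum_{r=i}^j\langle g_r,y_r\rangle\le\sum_{r=i}^j\langle\nabla_r\ln\varphi_T(\tilde y),y_r\rangle .$$

Put $Y_r=|y_r|_\Sigma^2$. Using (21) and $2\langle\Sigma\Delta y_r,y_r\rangle\le\Delta Y_r$, we obtain

$$\sum_{r=i}^jY_r\le\frac\gamma2(Y_{j+1}-Y_j+Y_{i-1}-Y_i)+\frac\mu2\sum_{r=i}^j|y_r|\,|\nabla_r\ln\varphi_T(\tilde y)|.$$

We insert (28) and average over the $L^2$ pairs $(i,j)$. The boundary terms telescope. For fixed $r$, the average of $1_{i\le r}(r-i+1)^{-1/2}$ over $i$ is at most $2/\sqrt L$, and likewise for $j$. Since $\mu t^{-3/2}\le Ch$,

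$$\sum_{|r-t|\le L}Y_r\le\frac\gamma{2L}(Y_{t-2L}+Y_{t+2L})+Che^{C\Theta_L}\sum_{|r-t|\le2L}|y_r|. \tag{29}$$

Define $\omega_L\ge0$ by $\omega_L^2=L^{-1}\sum_{|r-t|\le L}Y_r$. Then (29) and the Cauchy–Schwarz inequality give

$$\omega_L^2\le\frac\gamma L\,\omega_{2L}^2+C_2he^{C_2\Theta_L}\omega_{2L}. \tag{30}$$

*Step 4: iteration.* Let $L_0$ be the largest power of two not exceeding $\eta t$. By (23), $\sum_{r\ge t/2}|y_r|\le Cht$. Hence $\Theta_{L_0}\le CN^2/t^2\le C$ and $Y_{t\pm2L_0}\le Ch^2t^2$. So (29) gives $\omega_{L_0}\le C_3h$.

If $\varepsilon T\ge C_1N$, a bounded number of such windows covers $[\varepsilon T,(1-\varepsilon)T]$, which proves (27). Otherwise (27) follows directly from $\|y\|\le CN$.

Let $D\ge C_3$, and let $L<L_0$ be a power of two with $L\ge\max\{2\gamma,D^2h^2\}$. Suppose that $\omega_{L'}\le Dh$ for $L'=2L,4L,\dots,L_0$. Summing over these scales gives

$$\Theta_L\le\Theta_{L_0}+C\sum_{L'}\frac{\omega_{L'}}{\sqrt{L'}}\le C_4\Big(1+\frac{Dh}{\sqrt L}\Big)\le2C_4,$$

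where $C_4$ does not depend on $D$. We fix $D=\max\{C_3,2C_2e^{2C_2C_4}\}$. Then (30) yields $\omega_L\le Dh$.

By induction, $\omega_L\le Dh$ holds for some power of two $L\le2\max\{1,2\gamma,D^2h^2\}$. Therefore $Y_t\le L\omega_L^2\le C(1+h^2)h^2$, which is (26). □

We now return to the original variables. By (17), there is a constant $C_0\ge1$ such that $p\ge C_0\,p_{\min}(T)$ implies $N\ge N_0$.

**Theorem 3.6.** *Under the assumptions of Section 2, let $p_{\min}(T)\le p\le p_0$ and $N=\lceil Tp^{2/\kappa}\rceil$. For $\varepsilon\in(0,1/2)$, the solution of $\mathbf P(T,p)$ satisfies the turnpike inequality*

$$|\mathbb El_t-l^{(\delta)}|+|x_t-x^{(\delta)}|\le C_\varepsilon\frac{N^2}{t^{3/2}}\qquad\big(N^{4/3}\le t\le(1-\varepsilon)T\big). \tag{31}$$

*If $p\ge C_0\,p_{\min}(T)$, then the optimal value has the order $T^2p^{4/\kappa}$, and the rate is sharp in the sense that*

$$\frac1t\sum_{t<s\le\Lambda t}|\mathbb El_s-l^{(\delta)}|\asymp\frac{N^2}{t^{3/2}}\qquad(N\le t<T/\Lambda). \tag{32}$$

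**Proof.** For $t\ge N^{4/3}$ we have $h\le1$ in (26). Since $B(x_t-x^{(\delta)})=\Sigma^{1/2}(y_t-y_{t-1})$, this gives (31). The other statements follow from Lemmas 3.2 and 3.4. □

In particular, the exponential estimate of the inactive case is already lost at the level $C_0\,p_{\min}(T)$.

### 3.4. The fourth-root law

We can now state the main result. The only restriction on the levels is feasibility.

**Theorem 3.7.** *Under the assumptions of Section 2, let $p_T\in(0,1)$ be levels for which the problems $\mathbf P(T,p_T)$ are feasible. For their solutions, the following statements about the limit $T\to\infty$ are equivalent.*

*(a) $p_T^4/p_{\min}(T)\to0$.*

*(b) For every $\varepsilon\in(0,1/2)$,*
$$\max_{\varepsilon T\le t\le(1-\varepsilon)T}\big(|\mathbb El_t-l^{(\delta)}|+|x_t-x^{(\delta)}|\big)\to0 .$$

*(c) There is a state $\bar l$ such that, for every $r>0$, the number of times $t\le T$ with $|\mathbb El_t-\bar l|>r$ is $o(T)$.*

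*(d) There is a bounded set, independent of $T$, that contains $\mathbb El_t$ for all but $o(T)$ times $t\le T$.*

**Proof.** Replacing $p_T$ by $\max\{p_T,p_{\min}(T)\}$ changes neither the solutions nor the validity of (a). We may therefore use (17), which gives

$$h_T:=N^2T^{-3/2}\asymp\big(p_T^4/p_{\min}(T)\big)^{1/\kappa}.$$

If (a) holds, then $p_T\to0$, $h_T\to0$ and $N^{4/3}=o(T)$. So (31) gives (b). The implications (b)⇒(c)⇒(d) are immediate.

Assume (d). Then there is an $R$ with $|y_t|\le R$ for all but $o(T)$ times.

We first show that $p_T\to0$. Fix $k$, and choose times $t_i=iT/(k+1)+o(T)$, $i=1,\dots,k$, with $|y_{t_i}|\le R$. By (3) and Gaussian scaling,

$$\limsup_Tp_T\le\limsup_T\mathbb P\big(Z_{t_i}\in K-(R+1)v,\ i\le k\big)\le q_k .$$

Since $q_k\to0$, we obtain $p_T\to0$, and hence $N=o(T)$.

Suppose that $h_T\ge c_1>0$ along a subsequence. Then $N\to\infty$ along it. Fix $\varepsilon<1/(2\Lambda)$ and put $t=\lfloor\varepsilon T\rfloor$. By (24), for large $T$ the mean of $|y_s|$ over $t<s\le\Lambda t$ is at least $c\,\varepsilon^{-3/2}h_T$, with $c$ independent of $\varepsilon$.

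By (27) and the Cauchy–Schwarz inequality, the $o(T)$ exceptional times contribute $o(h_T)$ to this mean. The other times contribute at most $R$. Hence $c\,\varepsilon^{-3/2}\le R/c_1$, which is false for small $\varepsilon$. Thus $h_T\to0$, and (a) holds. □

**Remark 3.8.** Turnpike notions that include the initial reserve have lower thresholds. By (18) and Lemma 3.2, the sum $\sum_{t}|\mathbb El_t-l^{(\delta)}|^2$ stays bounded if and only if $p_T=O(p_{\min}(T))$. It is $o(T)$ if and only if $p_T=o(p_{\min}(T)^{1/2})$. So for levels between $p_{\min}(T)^{1/2}$ and $p_{\min}(T)^{1/4}$, the turnpike cannot be detected from the size of the optimal value.

### 3.5. The shape of the deviation

Let $W$ be a standard Brownian motion in $\mathbb R^n$. For $s\in(0,1)$, let $\pi_s$ be the distribution on $K$ with density proportional to

$$u(z)\,e^{-|z|^2/(2s)}\;\mathbb P(z+W_r\in K,\ 0\le r\le1-s),$$

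and let $M(s)$ be its mean. This is the law at time $s$ of the Brownian meander in $K$, see [6, 7].

We use the following consequence of the heat kernel expansion in a cone ([1, Lemma 1], see also [4, Lemma 18]).

*As $\eta\downarrow0$, the law of $\sqrt\eta z+W_1$, conditioned on the path staying in $K$ up to time 1, converges weakly to $\pi_1$, locally uniformly in $z\in\operatorname{int}K$.*

By scaling and the Markov property, for bounded continuous $\psi$ and locally uniformly in $z\in\operatorname{int}K$,

$$\psi^\eta(z):=\mathbb E\big[\psi(\sqrt\eta z+W_{s-\eta})\,\big|\,\sqrt\eta z+W_r\in K,\ r\le1-\eta\big]\longrightarrow\int\psi\,d\pi_s. \tag{33}$$

**Theorem 3.9.** *Under the assumptions of Section 2, let $p_T\ge C_0\,p_{\min}(T)$ and $p_T\to0$. Let $\mu_T\asymp T^2p_T^{4/\kappa}$ be the multiplier from Lemma 3.2. For every $\varepsilon\in(0,1/2)$, the functions*

$$s\longmapsto\frac{T^{3/2}}{\mu_T}\big(\mathbb El_{\lceil sT\rceil}-l^{(\delta)}\big)$$

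*converge weakly in $L^2(\varepsilon,1-\varepsilon)$ to $-\frac12\Sigma^{-1/2}M''$, where the derivative is taken in the sense of distributions. The limit depends only on $\Sigma$ and on the recession cone of $F$.*

**Proof.** Fix $s\in(0,1)$. We first show that, given $S$, the law of $Z_{\lceil sT\rceil}/\sqrt T$ converges to $\pi_s$.

Fix $\eta\in(0,s)$. Since $\|y\|\le CN$, there is an integer $\tau\in[\eta T,\eta T+\sqrt{NT}]$ with $|y_\tau|^2\le CN^2/\sqrt{NT}$. Because $N=o(T)$, we have $\tau/T\to\eta$, and $|y_\tau|^2$ is both $o(\mu_T)$ and $o(T)$.

Let $\tilde y_t=y_t1_{t\le\tau}$ and $\tilde S=S_T(\tilde y)$. Then $J_T(\tilde y)\le J_T(y)+\gamma|y_\tau|_\Sigma^2$. Since $y$ minimizes $J_T-\mu_T\ln\varphi_T$,

$$\mathbb P(\tilde S)\le(1+o(1))\,p_T. \tag{34}$$

Split $[\eta,1]$ into finitely many intervals $[a,b]$ with $a<b\le2a$. For one of them, let $\mathcal A$ be the event that $y_t+Z_t\in G$ for all $t\in[aT,bT]$, while $Z_t\notin G$ for some such $t$. Realize the walk as $Z_t=\sqrt TW_{t/T}$.

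If $W$ stays in $K$ on $[a,b]$, then $\mathcal A$ does not occur. Otherwise $W$ keeps a positive distance from $K$ on some subinterval. In that case $\mathcal A$ forces $\|y\|^2$ to be at least of order $T^2$, which is impossible for large $T$. Hence $\mathbb P(\mathcal A)\to0$ by bounded convergence, and (20) gives $\mathbb P(S\setminus\tilde S)=o(p_T)$. With (34), it follows that the total variation distance between $\mathbb P(\cdot|S)$ and $\mathbb P(\cdot|\tilde S)$ tends to zero.

Let $\psi$ be bounded and continuous, and put $X=Z_\tau/\sqrt{\eta T}$. Given $\tilde S$ and $X=z$, the walk after time $\tau$ is simply conditioned to stay in $G$. Let $\psi_T(z)$ be the resulting conditional expectation of $\psi(Z_{\lceil sT\rceil}/\sqrt T)$.

We have $K\subseteq G/\sqrt T\subseteq K-v/\sqrt T$. On a fixed time interval, a Brownian path started in $\operatorname{int}K$ almost surely either stays in $\operatorname{int}K$ or leaves $K$. Hence $\psi_T\to\psi^\eta$ locally uniformly on $\operatorname{int}K$.

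On $S$ we have $\operatorname{dist}(X,K)=o(1)$. So by (20) and (5), for each $r>0$ there is a compact set $Q\subset\operatorname{int}K$, independent of $\eta$, with $\limsup_T\mathbb P(X\notin Q|S)\le r$. Consequently,

$$\limsup_T\Big|\mathbb E\big[\psi(Z_{\lceil sT\rceil}/\sqrt T)\,\big|\,S\big]-\int\psi\,d\pi_s\Big|\le\sup_Q\Big|\psi^\eta-\int\psi\,d\pi_s\Big|+2r\sup|\psi| .$$

We let $\eta\to0$, using (33), and then $r\to0$. This proves the convergence in law. Since $\mathbb E[|Z_t|^2|S]\le Ct$, it follows that $m_{\lceil sT\rceil}/\sqrt T\to M(s)$ boundedly on $(0,1)$.

Now let $\chi\in C_c^\infty(0,1)$ and $\chi_t=\chi(t/T)$. Multiply (21) by $\sqrt T\chi_t/\mu_T$ and sum by parts:

$$\frac2T\sum_t(\chi_t-\gamma\Delta\chi_t)\,\frac{T^{3/2}}{\mu_T}\Sigma y_t=-\frac1T\sum_t(T^2\Delta\chi_t)\frac{m_t}{\sqrt T}\longrightarrow-\int_0^1\chi''M\,ds .$$

By (27), the functions $T^{3/2}y_{\lceil sT\rceil}/\mu_T$ are bounded in $L^2$ on every compact subinterval of $(0,1)$. Hence they converge weakly to $-\frac12\Sigma^{-1}M''$. Multiplication by $\Sigma^{1/2}$ gives the assertion. □

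### 3.6. Discussion of assumptions

All hypotheses above concern the data of the problem. No a priori bound on optimal states or on conditional probabilities is needed. The initial state may lie outside $F$, and the desired state may lie on its boundary.

Condition (2) excludes bounded sets, so the results complement the active case of [8]. Under (2), the function $p_{\min}(T)$ decays only polynomially. The exponentially small levels $\zeta^Tp_{\max}(T)$ therefore make the constraint inactive for all large $T$.

The storage dynamics (1) are essential to the argument, because they let the noise accumulate to a random walk. The Gaussian law is used throughout, above all in (6) and in the time reversal (8).

## 4. Example: a reservoir with a minimum level

Let $n=1$, $B=1$, $F=[a,\infty)$ and $\xi_t\sim\mathcal N(E,\sigma^2)$. This is the reservoir of [8, Section 4] with independent inflows and without the upper bound. Here $K=[0,\infty)$, $u(z)=z$ and $\kappa=1$. By Theorem 3.7, the turnpike property holds if and only if

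$$T\,p_T^{8}\to0 .$$

For $p_T=T^{-\vartheta}$ with $0<\vartheta<1/2$, the optimal value has the order $T^{2-4\vartheta}$. The mean deviation over the windows in (32) with $t\asymp T$ has the order $T^{1/2-4\vartheta}$. For large $T$ this gives the following picture.

| Exponent | Optimal value | Expected state in the interior of the horizon |
|---|---|---|
| $\vartheta>1/2$ | bounded | exponentially close to $l^{(\delta)}$ |
| $1/4<\vartheta<1/2$ | unbounded, $o(T)$ | polynomially close to $l^{(\delta)}$ |
| $1/8<\vartheta\le1/4$ | at least of order $T$ | polynomially close to $l^{(\delta)}$ |
| $\vartheta=1/8$ | of order $T^{3/2}$ | deviation of order one, no turnpike |
| $0<\vartheta<1/8$ | of larger order than $T^{3/2}$ | unbounded deviation |

The profile of Theorem 3.9 is explicit. The density of $\pi_s$ is

$$s^{-3/2}z\,e^{-z^2/(2s)}\operatorname{erf}\big(z/\sqrt{2(1-s)}\big)\qquad(z>0).$$

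An integration by parts gives

$$M(s)=\sqrt{\tfrac2\pi}\Big(\sqrt{s(1-s)}+\arcsin\sqrt s\Big),\qquad M'(s)=\sqrt{\frac{2(1-s)}{\pi s}} .$$

Under the assumptions of that theorem we therefore have

$$\frac{T^{3/2}}{\mu_T}\big(\mathbb El_{\lceil sT\rceil}-l^{(\delta)}\big)\ \rightharpoonup\ \frac1{2\sigma\sqrt{2\pi}}\;\frac1{s^{3/2}\sqrt{1-s}} .$$

At the critical level $p_T=T^{-1/8}$, the factor $T^{3/2}/\mu_T$ is bounded above and below. So this curve takes the place of the steady state. It has its minimum at $s=3/4$ and rises again towards the end of the horizon.

For $n$ independent reservoirs with minimum levels, $u(z)=z_1\cdots z_n$, and the critical level is $T^{-n/8}$. For two such reservoirs whose inflows have correlation $r\in(-1,1)$, the cone $K$ has the opening angle $\arccos(-r)$. The critical level is then $T^{-\kappa/8}$ with $\kappa=\pi/\arccos(-r)$.

## 5. Conclusion

For storage systems with independent, identically distributed Gaussian inflows and a feasible set that satisfies (2), we have determined which probability levels are compatible with a steady-state turnpike. Up to $p_{\min}(T)$ the turnpike is exponential. From a constant multiple of $p_{\min}(T)$ on it is only polynomial. It persists exactly as long as $p_T=o(p_{\min}(T)^{1/4})$. In particular, no fixed feasible level $p>0$ admits a turnpike, although all sufficiently small fixed levels are feasible for every horizon.

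Some points remain open. The optimal value and the multiplier are determined only up to constant factors. The convergence in Theorem 3.9 is weak, and we have not described the initial and terminal layers. It would also be of interest to know whether the exponent 4 persists for other log-concave inflows, and how it changes when the inflows have long memory.

## References

[1] R. Bañuelos, R. G. Smits: *Brownian motion in cones*, Probab. Theory Related Fields 108 (1997) 299–319.

[2] T. Damm, L. Grüne, M. Stieler, K. Worthmann: *An exponential turnpike theorem for dissipative discrete time optimal control problems*, SIAM J. Control Optim. 52/3 (2014) 1935–1957.

[3] D. Denisov, A. Sakhanenko, V. Wachtel: *First-passage times for random walks with nonidentically distributed increments*, Ann. Probab. 46 (2018) 3313–3350.

[4] D. Denisov, V. Wachtel: *Random walks in cones*, Ann. Probab. 43 (2015) 992–1044.

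[5] D. Denisov, V. Wachtel: *Alternative constructions of a harmonic function for a random walk in a cone*, Electron. J. Probab. 24 (2019); statements numbered as in arXiv:1805.01437.

[6] J. Duraj, V. Wachtel: *Invariance principles for random walks in cones*, Stochastic Process. Appl. 130 (2020) 3920–3942.

[7] R. Garbit: *Brownian motion conditioned to stay in a cone*, J. Math. Kyoto Univ. 49 (2009) 573–592.

[8] M. Gugat, H. Heitsch, R. Henrion: *A turnpike property for optimal control problems with dynamic probabilistic constraints*, J. Convex Analysis 30/3 (2023) 1025–1052.

[9] Z.-J. Han, E. Zuazua: *Slow decay and turnpike for infinite-horizon hyperbolic linear quadratic problems*, SIAM J. Control Optim. 60 (2022) 2440–2468.

[10] W. S. Kendall, J.-M. Marin, C. P. Robert: *Confidence bands for Brownian motion and applications to Monte Carlo simulation*, Stat. Comput. 17 (2007) 1–10.

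[11] A. Prékopa: *Stochastic Programming*, Kluwer Academic, Dordrecht (1995).

[12] J. Schießl, M. H. Baumann, T. Faulwasser, L. Grüne: *On the relationship between stochastic turnpike and dissipativity notions*, arXiv:2311.07281 (2023).

[13] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, L. Grüne: *Towards turnpike-based performance analysis of risk-averse stochastic predictive control*, arXiv:2504.00701 (2025).

[14] J. Sun, H. Wang, J. Yong: *Turnpike properties for stochastic linear-quadratic optimal control problems*, arXiv:2202.12699 (2022).

[15] E. Trélat, E. Zuazua: *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342 (2025).

[16] K. Uchiyama: *Brownian first exit from and sojourn over one sided moving boundary and application*, Z. Wahrsch. Verw. Gebiete 54 (1980) 75–116.

[17] S. Uryasev: *Derivatives of probability functions and some applications*, Ann. Oper. Res. 56 (1995) 287–311.

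[18] W. van Ackooij, R. Henrion, A. Möller, R. Zorgati: *Joint chance constrained programming for hydro reservoir management*, Optim. Engineering 15 (2014) 509–531.
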